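\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{times,enumerate,amsmath,amssymb,url,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\renewcommand{\u}{\mathbf{u}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\hyp}{\mathsf{NP}\not\subseteq\mathsf{BPP}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
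\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A sharp threshold for proper estimation]{A sharp computational threshold for proper estimation of gradient-sparse parameters on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $\btheta^*\in\R^p$ changes value across at most $s^*$ edges of a known graph $G$. Tree-projected gradient descent estimates $\btheta^*$ in polynomial time with squared error of order $\frac{s^*}{n}\log(1+\frac{p}{s^*})$, but its output is guaranteed to be gradient-sparse only on an auxiliary tree. We determine how sparse the output can be made on $G$ itself. If it may change value across $\kappa s^*$ edges, then the threshold is $\kappa=2$. For $\kappa>2$ the rate is retained. For every $\kappa<2$, all polynomial-time estimators lose a factor polynomial in $p$, even with standard Gaussian design and on subgraphs of the 3D lattice, although exhaustive search attains the rate at $\kappa=1$. This lower bound assumes $\hyp$ and uses the recently announced Unique Games theorem. A new rounding algorithm shows that the exponent of the loss tends to zero as $\kappa\uparrow2$. The same threshold governs testing of gradient-sparsity and approximation of the $\ell_0$-penalized least-squares objective. On the full 3D lattice, polynomial-time estimators with $\kappa=1$ cannot attain error $p^{1-a}/n$ for any $a>0$, in a regime where $p^{2/3}(\log p)/n$ is statistically attainable.
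\end{abstract}

\maketitle

\section{Introduction}

A piecewise-constant estimate on a graph is often wanted as much for its boundary as for its values. The boundary is the list of changepoints in a sequence, the segmentation of an image, or the frontier of an anomalous region in a network. We ask whether an accurate estimate can be computed whose boundary is about as small as the true one.

Let $G=(V,E)$ be a known connected graph with $p$ vertices. Write $\nabla_G\btheta=(\theta_i-\theta_j:(i,j)\in E)$, say that $\btheta$ \emph{cuts} the edges where this is non-zero, and set
\[\Theta_G(s)=\{\btheta\in\R^p:\|\nabla_G\btheta\|_0\le s\}.\]
We work in the most favorable regression model,
\begin{equation}\label{eq:model}
\y=\X\btheta^*+\e,\qquad \btheta^*\in\Theta_G(s^*),\qquad\|\btheta^*\|_\infty\le p,\qquad 1\le s^*\le p,
\end{equation}
where $\X\in\R^{n\times p}$ and $\e\in\R^n$ have independent $\mathcal N(0,1)$ entries. The bound on $\|\btheta^*\|_\infty$ serves only to control running times. The tree-projected gradient descent (tree-PGD) algorithm of \citet{xfn} has squared error $O(\cR)$ on every graph, where
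\[\cR=\frac{s^*}{n}\log\Big(1+\frac{p}{s^*}\Big).\]
Its output cuts $O(s^*)$ edges of a tree, which does not control the number of edges it cuts in $G$. For example, one jump along a path that zig-zags through a square lattice can cut $\sqrt p$ lattice edges.

Call an estimator \emph{$\kappa$-proper} if its output lies in $\Theta_G(\kappa s^*)$. This requirement has no statistical cost, even at $\kappa=1$, since projecting an estimate onto $\Theta_G(s^*)$ at most doubles its distance to $\btheta^*$. For coordinate-sparse parameters it has no computational cost either, since the projection is hard thresholding.

Our main result locates the computational cost on graphs. Let $\mathsf a(\kappa)$ be the infimum of the exponents $a\geq0$ for which a polynomial-time $\kappa$-proper estimator has squared error $O(p^a\cR)$ with probability at least $1/2$, uniformly over all large instances of (\ref{eq:model}). At the sample sizes covered by tree-PGD, and under the complexity assumptions of Section \ref{sec:main},
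\begin{equation}\label{eq:main}
\mathsf a(\kappa)=0\iff\kappa\geq2,\qquad\text{and}\qquad\lim_{\kappa\uparrow2}\mathsf a(\kappa)=0.
\end{equation}
So an efficient method that keeps the rate must sometimes report a boundary nearly twice as large as the true one. The obstruction does not depend on the form of the output: it also applies to testing whether the boundary is small.

Both statements in (\ref{eq:main}) reflect the number of scales on which the values of $\btheta^*$ vary. Our hard parameters have contrasts on a large constant number of polynomially separated scales. Conversely, an estimator that may lose a factor $p^{1/D}$ has only $D$ scales to resolve, and we show that it can then beat the factor two.

\subsection{Related literature}\hfill

{\bf Gradient-sparse estimation: } Graph-independent guarantees in polynomial time were obtained by \citet{fanguan} for direct measurements, by \citet{xufan} under a restricted isometry condition, and by \citet{xfn} for general convex losses. The first two works use the $\alpha$-expansion algorithm of \citet{bvz}, which approximates the $\ell_0$-penalized (Potts) objective within a factor two over any finite set of values. For general analysis operators, \citet{giryes} assume access to a near-optimal projection. \citet{tgp} proved that exact projection is NP-hard for general operators, and left its approximability open.

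{\bf Hardness of proper estimation: } Computational separations between proper and improper procedures go back to \citet{pittvaliant}. For coordinate-sparse regression, lower bounds for algorithms with sparse output appear in \citep{zwj,fkt,lmw}. They use adversarially chosen designs. In our setting the design is standard Gaussian, and improper estimation is easy.

{\bf Metric labeling: } For Potts objectives with \emph{arbitrary} vertex costs, \citet{kt} gave a linear program with integrality gap two, and \citet{mnrs} turned such gaps into Unique Games hardness; see also \citep{evw}. This is the closest earlier work. The gap instances forbid a different label at each vertex while allowing all the others. Squared error cannot do this, because it never penalizes an intermediate value more than both extremes. Squared error can encode multiway cut, but that problem is approximable within $1.2965$ \citep{sv}. Neither route gives the threshold in (\ref{eq:main}).

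{\bf Our contributions: } The main contribution is the lower bound for every $\kappa<2$. It rests on Lemma \ref{lem:key}, a gap instance of ratio approaching two in which the sets of allowed labels are pairwise nested or disjoint, so that scalar squared error can enforce them. Its proof adapts two ideas from differential privacy: the use of common prefixes for the interior point problem \citep{bnsv}, and Ramsey homogenization of a randomized rule \citep{almm}. The passage from a gap instance to hardness follows \citep{chawla,mnrs}, and we prove the version we need.

The upper bound for $\kappa>2$ is a routine application of \citep{kt}. The upper bound below two is new, and has no analogue for arbitrary vertex costs. It combines a multiscale coarsening step with exponential clocks \citep{bns} and a nonlinear reweighting in the spirit of \citep{bsw}.

\section{Multiscale rounding algorithm}\label{sec:algorithm}

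The algorithm receives a pilot estimate $\u\in\R^p$ and a bound $r\geq\dist(\u,\Theta_G(s^*))$, where $r>0$. It has two steps:
\begin{enumerate}
\item Solve a linear program that assigns to each vertex a distribution over values.
\item Round all of these distributions using shared randomness.
\end{enumerate}
It does not use the data again, so it applies to any loss for which tree-PGD provides an error bound.

\subsection{Linear relaxation}

Rescale $\u$ and $r$ so that $r=\lceil\sqrt p\,\rceil$. For a distribution $\mu$ on $\Z$, let $V(\mu,u)=\sum_c\mu(c)(c-u)^2$. Find distributions $\mu_i$ on $\Z\cap[u_i-2r,u_i+2r]$ such that
\begin{equation}\label{eq:lp}
\sum_{(i,j)\in E}\|\mu_i-\mu_j\|_1\le2s^*,\qquad\sum_{i=1}^pV(\mu_i,u_i)\le4r^2.
\end{equation}
This is a linear program of polynomial size. If $\btheta\in\Theta_G(s^*)$ is within distance $r$ of $\u$, then the point masses at $\lfloor\theta_i\rfloor$ are feasible.

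\subsection{Rounding}

Let $(\xi_c)_{c\in\Z}$ be independent standard exponential variables. For finitely supported weights $\omega\geq0$, not all zero, set
\[W(\omega)=\argmin_{c:\omega(c)>0}\ \xi_c/\omega(c).\]
Then $W(\omega)=c$ with probability proportional to $\omega(c)$. The basic rounding rule is $F_0(\mu)=W(\mu)$.

For an integer $D\geq1$, let $b=\lceil(4r+1)^{1/D}\rceil$, $\epsilon_0=1/2$, and $\epsilon_{\ell+1}=10^{-4}\epsilon_\ell^2$. Define $F_D(\mu)$ as follows.
\begin{enumerate}
\item For $\ell=0,\ldots,D$, let $\rho_\ell\mu$ be the image of $\mu$ under $c\mapsto b^\ell\lfloor c/b^\ell\rfloor$, and let $q_\ell(\mu)$ be the mass of its largest atom.
\item With $\chi(q)=\min\{1,(2-8q)_+\}$, set $t_\ell=\epsilon_\ell\,\chi(q_{\ell-1}(\mu))$ for $1\le\ell\le D$, and $t_0=1-\sum_{\ell\geq1}t_\ell$.
\item Set $\nu=\sum_{\ell=0}^Dt_\ell\,\rho_\ell\mu$ and $F_D(\mu)=W(\nu+\nu^2/3)$, where the square is entrywise.
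\end{enumerate}
Step 2 coarsens $\mu$ at a given scale only if $\mu$ is already spread out at the preceding scale. This creates an atom of $\nu$ whose mass is bounded below in terms of $D$ alone. Step 3 favors that atom, which makes neighboring vertices more likely to agree.

\begin{lemma}\label{lem:round}
Let $\mu,\mu'$ each be supported on at most $4r+1$ consecutive integers, and let $u\in\R$. Then
\[\P[F_D(\mu)\neq F_D(\mu')]\le\gamma_D\|\mu-\mu'\|_1,\qquad\E(F_D(\mu)-u)^2\le A_DV(\mu,u),\]
where $(\gamma_0,A_0)=(1,1)$ and $(\gamma_D,A_D)=(1-\epsilon_{D+1},24b^2)$ for $D\geq1$.
\end{lemma}

Fix $\kappa>2\gamma_D$ and set $\beta=1-2\gamma_D/\kappa$. The algorithm draws $\lceil2p/\beta\rceil$ independent copies of the vector $(F_D(\mu_i))_{i\in V}$. Among those in $\Theta_G(\kappa s^*)$, it returns the closest to $\u$, and undoes the rescaling. If there is none, or if (\ref{eq:lp}) is infeasible, it returns $0$.

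\begin{proposition}\label{prop:round}
The output $\htheta$ lies in $\Theta_G(\kappa s^*)$. If $\dist(\u,\Theta_G(s^*))\le r$, then $\|\htheta-\u\|_2^2\le8A_Dr^2/\beta$ with probability at least $1-e^{-p}$.
\end{proposition}

\section{Main theorems}\label{sec:main}

Throughout, the sample size $n=n(p,s^*)\geq1$ is an arbitrary function that is computable in time polynomial in $p$ and is bounded by a polynomial in $p$.

\begin{definition}
An estimator or test is {\bf efficient} if it is a randomized algorithm that receives $(G,s^*)$, reads $(\X,\y)$ to polynomially many bits, and runs in time polynomial in $p$.
\end{definition}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following holds if $n\geq Cs^*\log(1+p/s^*)$.
\begin{enumerate}[(a)]
\item For each $\kappa>2$, an efficient $\kappa$-proper estimator satisfies $\|\htheta-\btheta^*\|_2^2\le C\frac{\kappa}{\kappa-2}\cR$.
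\item For each integer $D\geq1$, there are constants $\kappa_D<2$ and $C_D$ such that an efficient $\kappa_D$-proper estimator satisfies $\|\htheta-\btheta^*\|_2^2\le C_D\,p^{1/D}\cR$.
\end{enumerate}
Each bound holds with probability at least $1-1/p$, for all instances of (\ref{eq:model}) with $p$ sufficiently large.
\end{theorem}

A \emph{unique game} over $[R]=\{1,\ldots,R\}$ is a list of constraints $(v,v',\pi)$, where $v\neq v'$ are variables and $\pi$ is a permutation of $[R]$. An assignment $\ell$ satisfies the constraint if $\ell(v')=\pi(\ell(v))$. The value of the game is the largest fraction of constraints that can be satisfied. We use the following statement.
\begin{itemize}
\item[(UG)] For every $\zeta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{itemize}
This was conjectured by \citet{khot}, and is the main theorem of the preprint \citep{ugt}. Because that proof is recent, we list (UG) as a hypothesis wherever it is used.

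\begin{theorem}\label{thm:lower}
Assume {\rm(UG)} and $\hyp$. For each $\kappa\in[1,2)$ there is $c>0$ with the following property. For every efficient estimator, there are instances of (\ref{eq:model}) with arbitrarily large $p$ on which
\[\P\Big[\|\nabla_G\htheta\|_0\le\kappa s^*\ \text{ and }\ \|\htheta-\btheta^*\|_2^2\le p^c\,\cR\Big]\le p^{-c}.\]
In these instances $\|\btheta^*\|_\infty\le1$, and $G$ is a connected induced subgraph of $\Z^3$ with maximum degree four.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:main}).

\subsection{Proof overview}

The labels in the lower bound are finite digit expansions of real numbers. Let $\Omega$ be the set of non-empty words of length at most $d$ over $[Q]$. A word \emph{extends} each of its prefixes, including itself. A \emph{chain} is a set $A$ of $k$ distinct prefixes of one word, all in $\Omega$, and its \emph{root} $o(A)$ is the shortest of them. We must select for each chain a word that extends its root. The following lemma shows that no selection is appreciably more stable than the root itself.

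\begin{lemma}\label{lem:key}
For each $k\geq2$ and $\eta>0$, there are $d,Q$ and an exchangeable random pair of chains $(A,A')$, with rational probabilities and $|A\cap A'|=k-1$, such that $\P[o(A)\neq o(A')]=\frac2{k+1}$ and
\[\P[F(A)\neq F(A')]\geq(1-2\eta)\frac2{k+1}\]
for every map $F$ that sends each chain to a word in $\Omega$ extending its root.
\end{lemma}

The uniform distributions on $A$ and $A'$ have total variation distance only $1/k$. The ratio $2k/(k+1)$ is the source of the threshold.

We use (UG) to turn this gap into a hard labeling problem, and then replace each vertex of that problem by a square piece of the lattice. The area of the square is chosen so that changing a digit of its root is expensive in squared error, while appending digits is almost free. This gives the following deterministic statement.

\begin{lemma}\label{lem:gap}
Assume {\rm(UG)}, and fix $\kappa\in[1,2)$. There are a constant $d$ and a polynomial-time reduction from an NP-hard promise problem with the following output: a graph $G$ as in Theorem \ref{thm:lower}, integers $1\le s\le\Lambda\le p\le\Lambda^{8d+6}$, and a rational vector $\u\in\Theta_G(2s)$, such that
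\begin{enumerate}[(a)]
\item on yes-instances, some $\btheta\in\Theta_G(s)$ has $\|\btheta\|_\infty\le1$ and $\|\btheta-\u\|_2^2\le2/\Lambda$;
\item on no-instances, every $\btheta\in\Theta_G(\kappa s)$ has $\|\btheta-\u\|_2^2>\Lambda^4/18$.
\end{enumerate}
One may require $\Lambda$ to exceed the input length and any prescribed constant.
\end{lemma}

A reduction cannot sample from the model at the vector in (a), since it does not know that vector. It samples instead at a multiple of $\u$ of order $\u/\sqrt n$. By (a), the resulting data are almost indistinguishable from data with an $s$-gradient-sparse parameter. An accurate $\kappa$-proper estimate then certifies that (b) fails.

\section{Examples}

\subsection{Testing gradient-sparsity}

In the spirit of the coordinate-sparse problem of \citet{cv}, replace the sparsity assumption in (\ref{eq:model}) by the hypotheses
\[H_0:\btheta^*\in\Theta_G(s^*),\qquad H_1:\btheta^*\in\Theta_G(2\kappa s^*)\ \text{ and }\ \dist\big(\btheta^*,\Theta_G(\kappa s^*)\big)^2\geq\varrho.\]
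Under both hypotheses, tree-PGD estimates $\btheta^*$ at the rate $\cR$.

\begin{corollary}\label{cor:test}
Fix $\kappa\geq1$, and let $n\geq C_\kappa s^*\log(1+p/s^*)$ for a large enough constant $C_\kappa$. At separation $\varrho=C_\kappa\cR$, some test has both error probabilities at most $1/p$ for all large $p$, and for $\kappa>2$ it can be taken efficient. If $\kappa<2$, then under {\rm(UG)} and $\hyp$ there is $c>0$ such that, at separation $\varrho=p^c\cR$, no efficient test has both error probabilities at most $1/4$ on all large instances.
\end{corollary}

\subsection{Projection and $\ell_0$-penalized least squares}

\begin{corollary}\label{cor:potts}
Assume {\rm(UG)}. For each $\kappa\in[1,2)$ there is $c>0$ such that both of the following are NP-hard, given $(G,\u,s)$ with $G$ as in Theorem \ref{thm:lower}:
\begin{enumerate}[(a)]
\item finding $\btheta\in\Theta_G(\kappa s)$ with $\|\btheta-\u\|_2^2\le p^c\dist(\u,\Theta_G(s))^2$;
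\item approximating $\min_{\btheta}\{\|\btheta-\u\|_2^2+\|\nabla_G\btheta\|_0\}$ within a factor $\kappa$.
\end{enumerate}
\end{corollary}

Part (a) shows that the tree projection in tree-PGD cannot be replaced by a near-optimal projection on $G$ with sparsity inflation below two. It also answers the approximability question of \citep{tgp} negatively, already for graph difference operators. Part (b) shows that the factor two of $\alpha$-expansion cannot be improved for the scalar least-squares objective of \citep{fanguan}.

\subsection{The cubic lattice}

In Theorem \ref{thm:lower}, the hard instance is encoded partly in the graph. For $\kappa=1$, the parameter alone can encode it, and (UG) is not needed.

\begin{theorem}\label{thm:lattice}
Assume $\hyp$. For each $a\in(0,1)$ there is $c>0$ with the following property. For every efficient estimator, there are instances of (\ref{eq:model}) on arbitrarily large cubic lattices $G=\{-2L,\ldots,2L\}^3$, with $s^*\asymp p^{2/3}$, on which
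\[\P\Big[\|\nabla_G\htheta\|_0\le s^*\ \text{ and }\ \|\htheta-\btheta^*\|_2^2\le p^{1-a}/n\Big]\le p^{-c}.\]
\end{theorem}

Here $s^*$ is of the order of the surface area of a macroscopic object, and $\cR\asymp p^{2/3}(\log p)/n$. For $n\geq2p$, the lower bound nearly equals the error of ordinary least squares, which ignores the graph.

\section{Discussion}

The guarantee of tree-PGD can be strengthened to include gradient-sparsity $(2+\epsilon)s^*$ on the original graph, and under our assumptions the constant two cannot be lowered.

The results locate the threshold but do not determine $\mathsf a(\kappa)$ below it. Our lower bound on this exponent comes from a Ramsey number and is very small, while our upper bound decays only like $1/\log\log\frac1{2-\kappa}$. At $\kappa=2$ the loss is smaller than every power of $p$, and we do not know whether it is bounded. Finally, the lower bounds are worst-case over the parameter. They do not cover the 2D lattice, or full lattices with fixed $\kappa>1$.

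\appendix

\section{Correctness of the rounding algorithm}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We first bound the second moment. For $D=0$ the bound is an equality. For $D\geq1$ we have $\P[F_D(\mu)=c]\le\frac43\nu(c)$, so it suffices to show $V(\rho_\ell\mu,u)\le18b^2V(\mu,u)$ whenever $\ell\geq1$ and $t_\ell>0$.

Call the fibers of $c\mapsto\lfloor c/b^\ell\rfloor$ the \emph{cells} of level $\ell$. If $t_\ell>0$, then every cell of level $\ell-1$ has mass less than $1/4$. The integers $c$ with $|c-u|<b^{\ell-1}/2$ lie in at most two such cells, so $V(\mu,u)\geq b^{2\ell-2}/8$. Hence
\[V(\rho_\ell\mu,u)\le2V(\mu,u)+2b^{2\ell}\le18b^2V(\mu,u).\]

The disagreement probability satisfies the triangle inequality. It therefore suffices to show, at each point $\mu$ of the segment joining the two given distributions, that
\begin{equation}\label{eq:local}
\P[F_D(\mu)\neq F_D(\tilde\mu)]\le(\gamma_D+o(1))\|\mu-\tilde\mu\|_1
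\end{equation}
as $\tilde\mu\to\mu$ along the segment. Indeed, the probability of disagreement with one endpoint is then continuous along the segment, with upper Dini derivative at most $\gamma_D$ with respect to $\ell_1$ arc length.

If a single weight $\omega(c)$ increases, then $W$ changes exactly when $c$ becomes the new minimizer. The probability of this is the increase of $\omega(c)/Z$, where $Z=\sum_{c'}\omega(c')$. Changing the weights one at a time gives, as $\tilde\omega\to\omega$ on a fixed finite set,
\begin{equation}\label{eq:clock}
\P[W(\omega)\neq W(\tilde\omega)]\le\sum_c|\tilde\omega(c)-\omega(c)|\Big(\frac1Z\Big(1-\frac{\omega(c)}Z\Big)+o(1)\Big).
\end{equation}
This proves (\ref{eq:local}) for $D=0$.

For $D\geq1$, take $\omega=\nu+\nu^2/3$. Then $Z=1+\|\nu\|_2^2/3\le4/3$, so $\omega(c)/Z\geq\frac34\nu(c)$. The derivative of $\omega(c)$ in $\nu(c)$ is $1+\frac23\nu(c)$, and $(1+\frac23x)(1-\frac34x)\le1$ for $x\in[0,1]$. So (\ref{eq:clock}) gives
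\begin{equation}\label{eq:gain}
\P[F_D(\mu)\neq F_D(\tilde\mu)]\le\frac{1+o(1)}{1+\|\nu\|_2^2/3}\,\|\nu-\tilde\nu\|_1,
\end{equation}
where tildes denote quantities computed from $\tilde\mu$.

Since $b^D\geq4r+1$, each point of the segment is supported on at most four cells of level $D$. So there is a smallest $j\in\{0,\ldots,D\}$ with $q_j(\mu)\geq1/8$. Then $t_j\geq\epsilon_j$, and hence $\|\nu\|_2\geq\epsilon_j/8$. For $1\le\ell\le j$ we have $q_{\ell-1}(\mu)<1/8$, so $\tilde t_\ell=t_\ell$ when $\tilde\mu$ is close to $\mu$. For $\ell>j$ we have $|\tilde t_\ell-t_\ell|\le4\epsilon_\ell\|\tilde\mu-\mu\|_1$, because $\chi$ is $8$-Lipschitz and $q_{\ell-1}$ is $\frac12$-Lipschitz in $\ell_1$. The identity
\[\tilde\nu-\nu=\sum_{\ell=0}^D\tilde t_\ell\,(\rho_\ell\tilde\mu-\rho_\ell\mu)+\sum_{\ell=1}^D(\tilde t_\ell-t_\ell)(\rho_\ell\mu-\mu)\]
and the bound $\sum_{\ell>j}\epsilon_\ell\le2\epsilon_{j+1}$ now give
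\[\|\tilde\nu-\nu\|_1\le(1+16\epsilon_{j+1})\|\tilde\mu-\mu\|_1=(1+\epsilon_j^2/625)\|\tilde\mu-\mu\|_1.\]
Substituting in (\ref{eq:gain}) proves (\ref{eq:local}), since
\[\frac{1+\epsilon_j^2/625}{1+\epsilon_j^2/192}\le1-\frac{\epsilon_j^2}{300}\le1-\epsilon_{D+1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
By (\ref{eq:lp}) and Lemma \ref{lem:round}, one draw $\btheta$ has $\E\|\nabla_G\btheta\|_0\le2\gamma_Ds^*$ and $\E\|\btheta-\u\|_2^2\le4A_Dr^2$. By Markov's inequality, it falls outside $\Theta_G(\kappa s^*)$ with probability at most $1-\beta$, and has $\|\btheta-\u\|_2^2>8A_Dr^2/\beta$ with probability at most $\beta/2$. So all draws fail with probability at most $(1-\beta/2)^{2p/\beta}\le e^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Corollary 4.2 of \citep{xfn}, with identity covariance, to the data $(\X,\y/p)$. The parameter for these data has norm at most $\sqrt p$. The corollary gives a universal $C_0$ such that, if $n\geq C_0s^*\log(1+p/s^*)$, then tree-PGD yields in polynomial time an estimate $\u$ with $\|\u-\btheta^*\|_2^2\le C_0\cR$, with probability $1-O(p^{-2}\log np)$.

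Choose a rational $r$ with $C_0\cR\le r^2\le4C_0\cR$. Proposition \ref{prop:round} gives $\|\htheta-\btheta^*\|_2^2\le18A_Dr^2/\beta$. For (a), take $D=0$. For (b), take $\kappa_D=2-\epsilon_{D+1}$ and note that $b^2\le324\,p^{1/D}$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}

An \emph{interior point rule} is a map $\psi$ from $k$-subsets of $[d]$ to $[d]$ with $\min I\le\psi(I)\le\max I$ for all $I$. It is \emph{stable} on a $(k+1)$-set $J$ if $\psi(J\setminus\{t\})$ is the same for all $t\in J$.

\begin{lemma}\label{lem:ramsey}
For each $k\geq2$ and $\eta>0$, there are $d$ and a random $(k+1)$-subset $J$ of $[d]$, with rational probabilities, on which every interior point rule is stable with probability at most $\eta$.
\end{lemma}

\begin{proof}
A finite zero-sum game with integer payoffs has rational optimal strategies. By the minimax theorem, it suffices to find $d$ such that every \emph{random} rule $\psi$ is stable with probability at most $\eta$ on some fixed set $J$.

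Let $\delta=\eta/k^2$. Give each set $K=\{i_0<\cdots<i_k\}\subseteq[d]$ the color
\[\Big(\big\lfloor\delta^{-1}\P[\psi(K\setminus\{i_j\})\le i_j]\big\rfloor\Big)_{j=0}^k.\]
The number of colors is bounded in terms of $k$ and $\eta$. By Ramsey's theorem for hypergraphs, if $d=d(k,\eta)$ is large enough, there are elements
\[t_0^-<t_0<t_0^+<t_1^-<t_1<t_1^+<\cdots<t_k^-<t_k<t_k^+\]
all of whose $(k+1)$-subsets have the same color. Take $J=\{t_0,\ldots,t_k\}$.

Fix $I=J\setminus\{t_j\}$ and consecutive elements $t_i<t_{i'}$ of $I$. The sets $I\cup\{t_i^+\}$ and $I\cup\{t_{i'}^-\}$ have the same color, and the added element has the same rank in both. Therefore $\P[t_i^+<\psi(I)\le t_{i'}^-]\le\delta$. There are $(k+1)(k-1)$ such events. So with probability at least $1-\eta$,
\[\psi(J\setminus\{t_j\})\in\bigcup_{i\neq j}(t_i^-,t_i^+]\qquad\text{for every }j.\]
The intervals $(t_i^-,t_i^+]$ are disjoint, so no point belongs to all $k+1$ of these unions. On this event $\psi$ is not stable on $J$.
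\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Take $d$ and $J$ from Lemma \ref{lem:ramsey}, and an integer $Q\geq(k+1)/\eta$. Independently of $J$, draw $z$ uniformly from $[Q]^d$. For a $k$-set $I$, let $A_z(I)$ be the chain of prefixes of $z$ with lengths in $I$. Draw a uniform ordered pair of distinct $t,t'\in J$, and set
\[A=A_z(J\setminus\{t\}),\qquad A'=A_z(J\setminus\{t'\}).\]
This pair is exchangeable and shares $k-1$ words. The roots differ exactly when $\min J\in\{t,t'\}$, which has probability $2/(k+1)$.

Given $F$, let $g_z(I)$ be the length of the longest common prefix of $z$ and $F(A_z(I))$. Then $g_z(I)\geq\min I$, so $\psi_z(I)=\min\{g_z(I),\max I\}$ is an interior point rule for each $z$. The chain $A_z(I)$ depends only on the first $\max I$ letters of $z$. Hence $\P[g_z(I)>\max I]\le1/Q$ for each fixed $I$.

If the $k+1$ words $F(A_z(J\setminus\{t\}))$, $t\in J$, are all equal, then either $\psi_z$ is stable on $J$, or $g_z\neq\psi_z$ on some $k$-subset of $J$. This has probability at most $\eta+(k+1)/Q\le2\eta$. If they are not all equal, then at least $k$ of their $\binom{k+1}2$ pairs differ, which is a fraction $2/(k+1)$.
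\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

For a multigraph $H$ and any function $f$ on its vertices, let $\cut_H(f)$ count the edges whose endpoints have different values. Given a word $o_h\in\Omega$ at each vertex $h$, a labeling $f$ by words in $\Omega$ is \emph{admissible} if $f(h)$ extends $o_h$ for all $h$.

\begin{lemma}\label{lem:label}
Assume {\rm(UG)}, and fix $\kappa\in[1,2)$. There are $d,Q$ for which the following problem is NP-hard. The input is a connected loopless multigraph $H$, words $o=(o_h)$, and an integer $s\geq1$ with $\cut_H(o)\le2s$. The task is to distinguish the case that some admissible $f$ has $\cut_H(f)\le s$ from the case that every admissible $f$ has $\cut_H(f)>\kappa s$.
\end{lemma}

\begin{proof}
Choose $k=2^m\geq2$ and a rational $\eta\in(0,1/3]$ such that
\begin{equation}\label{eq:parameters}
(1-2\eta)\frac2{k+1}-10\eta>\kappa\Big(\frac1k+3\eta\Big).
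\end{equation}
Take $d,Q$ and $(A,A')$ from Lemma \ref{lem:key}.

\emph{Influences.} For a chain $A$ and $g:A^R\to\Omega$, let $\Inf_i(g)$ be the probability that $g$ changes when coordinate $i$ of a uniform input is resampled. Let $\Inf(g)=\sum_i\Inf_i(g)$. Call $g$ \emph{flat} if it takes one value with probability at least $1-\eta$. Set $K=\eta^{-2}$. We claim that there is a rational $\tau\in(0,1)$, independent of $R$, such that
\begin{equation}\label{eq:kkl}
g\text{ is not flat and }\Inf(g)\le K\quad\Longrightarrow\quad\max_i\Inf_i(g)\geq\tau.
\end{equation}
We use the theorem of \citet{kkl} in the following form \citep[Section 9.6]{odonnell}. For all $K',\eta>0$ there is $\tau'>0$ such that any $\{0,1\}$-valued function of uniform bits, with mean in $[\eta,1-\eta]$ and total bit-flip influence at most $K'$, has a bit of influence at least $\tau'$.

If $g$ is not flat, then some set of its values has probability in $[\eta,1-\eta]$. Either a single value does, or one can add values of probability less than $\eta$ until the total reaches $\eta$. Identify $A$ with $\{0,1\}^m$, and consider the indicator that $g$ lies in this set. Each bit of coordinate $i$ has influence at most $k\Inf_i(g)$ on this indicator, since resampling produces that particular flip with probability $1/k$. So (\ref{eq:kkl}) holds with $K'=mkK$ and any $\tau\le\tau'/k$.

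\emph{The reduction.} Set $\Gamma=4/(\eta\tau)$, choose $0<\zeta<\min\{\eta/\Gamma,\ \eta(\tau/2K)^2\}$, and take $R$ from (UG). Given a game, add the reversal $(v',v,\pi^{-1})$ of each constraint. This preserves the value, and gives both variables of a random constraint the same law.

The vertices of $H$ are the triples $(v,A,x)$, where $v$ is a variable, $A$ is a chain, and $x\in A^R$. The word at this vertex is $o(A)$. Write $f_{v,A}(x)=f(v,A,x)$. Draw a uniform constraint $(v,v',\pi)$, an independent pair $(A,A')$, and a uniform $x\in A^R$. Obtain $x'\in(A')^R$ from $x$ by replacing each occurrence of the word in $A\setminus A'$ by the word in $A'\setminus A$. With $(x\circ\pi)_i=x_{\pi(i)}$, define
\begin{equation}\label{eq:cost}
\cost(f)=\P[f_{v,A}(x)\neq f_{v,A'}(x')]+\eta\,\E\Inf(f_{v,A})+\Gamma\,\P[f_{v,A}(x\circ\pi)\neq f_{v',A}(x)].
\end{equation}
This is the cut function of a weighted graph. Its weights have a common denominator equal to a constant times the number of constraints. Let $N$ be the number of vertices. Choose a multiple $Y\geq N/\eta$ of that denominator, of polynomial size, such that $s=Y(1/k+3\eta)$ is an integer. Multiply the weights by $Y$ to obtain edge multiplicities, discard loops, and add a path through all vertices. This defines $H$, and
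\[Y\cost(f)\le\cut_H(f)\le Y(\cost(f)+\eta).\]
Since $\cost(o)=2/(k+1)$, we have $\cut_H(o)\le2s$.

\emph{Games of large value.} If $\ell$ satisfies a fraction at least $1-\zeta$ of the constraints, set $f_{v,A}(x)=x_{\ell(v)}$. This labeling is admissible. The three terms of (\ref{eq:cost}) are at most $1/k$, $\eta$, and $\Gamma\zeta\le\eta$. So $\cut_H(f)\le s$.

\emph{Games of small value.} Suppose the value is at most $\zeta$, and let $f$ be admissible. It suffices to show that $\cost(f)$ is at least the left side of (\ref{eq:parameters}), so we may assume $\cost(f)\le1$. By Markov's inequality, each of the events
\[\Inf(f_{v,A})>K,\qquad\Inf(f_{v',A})>K,\qquad\P_x[f_{v,A}(x\circ\pi)\neq f_{v',A}(x)]>\tau/4\]
has probability at most $\eta$. If none occurs and $f_{v,A}$ is not flat, then (\ref{eq:kkl}) gives $i$ with $\Inf_i(f_{v,A})\geq\tau$. It follows that $\Inf_{\pi(i)}(f_{v',A})\geq\tau-2(\tau/4)=\tau/2$.

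Now draw one chain $A$. Assign to each variable $v$, independently, a uniform element of $\{i:\Inf_i(f_{v,A})\geq\tau/2\}$, or an arbitrary element of $[R]$ if this set is empty. The set has size at most $2K/\tau$ when $\Inf(f_{v,A})\le K$. Comparing the expected fraction of satisfied constraints with the value of the game,
\[\big(\P[f_{v,A}\text{ is not flat}]-3\eta\big)(\tau/2K)^2\le\zeta.\]
So $f_{v,A}$ is flat with probability at least $1-4\eta$.

Let $F_v(A)$ be a most frequent value of $f_{v,A}$. It extends $o(A)$, and $\P[f_{v,A}(x)\neq F_v(A)]\le5\eta$. The same bound holds for $(v,A',x')$, which has the same law as $(v,A,x)$. Applying Lemma \ref{lem:key} to each $F_v$, the first term of (\ref{eq:cost}) is at least $(1-2\eta)\frac2{k+1}-10\eta$.
\end{proof}

Next we embed a loopless multigraph $H$, with vertices $1,\ldots,N$ and edges $1,\ldots,M$, in $\Z^3$. Represent vertex $h$ by the square \emph{box}
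\[B_h=\{0,\ldots,m_h-1\}^2\times\{2h\}\]
of some side $m_h>2M$. Represent edge number $e$, joining $h$ and $h'$, by the \emph{wire} made of the three straight segments
\[(0,2e,2h)\to(-2,2e,2h)\to(-2,2e,2h')\to(0,2e,2h').\]
Distinct boxes are non-adjacent, and distinct wires lie in non-adjacent planes. The subgraph of $\Z^3$ induced on their union thus consists of the boxes and wires only. It has maximum degree four, and is connected if $H$ is.

A real function on the vertices of $H$ has a \emph{lift}, which is constant on each box and copies the value of one specified endpoint along the interior of each wire. The lift cuts as many edges as the function does. The next lemma is a converse. A \emph{row} of a box is a line in the first coordinate direction.

\begin{lemma}\label{lem:box}
Suppose $\btheta$ cuts $S<\min_hm_h/2$ edges of the boxes and wires. Then on each box $B_h$ it takes a single value $\vartheta_h$ at more than half of the vertices, and $\cut_H(\vartheta)\le S$. The same holds for any arrangement of disjoint squares and cubes of sides $m_h$ in which the squares are horizontal and wire $e$ joins the corresponding boxes within the plane with second coordinate $2e$.
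\end{lemma}

\begin{proof}
Fixing the first coordinate splits $B_h$ into $m_h$ disjoint connected cross-sections. One of them contains no cut edge, and it meets every row. So all rows on which $\btheta$ is constant share one value $\vartheta_h$. There are at least $m_h$ rows and at most $S$ are non-constant, which proves the first claim.

Suppose edge $e$ joins $h,h'$ with $\vartheta_h\neq\vartheta_{h'}$. Then its wire, or one of the two rows containing the ends of the wire, has a cut edge. That cut edge lies in the plane with second coordinate $2e$, so different $e$ give different cut edges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Start from an instance $(H,o,s)$ of Lemma \ref{lem:label}. Take an integer $\Lambda\geq\max\{N,M,s,2Q\}$ of polynomial size, exceeding the input length and any prescribed constant. Set
\[\val(w)=\sum_{j=1}^{|w|}w_j\Lambda^{-4j}\quad(w\in\Omega),\qquad m_h=\Lambda^{4|o_h|+2}.\]
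Let $G$ be the embedding with these sides, and let $\u$ be the lift of $h\mapsto\val(o_h)$. Then $\u\in\Theta_G(2s)$. The wires have at most $M(2N+1)\le3\Lambda^2$ interior vertices, so $\Lambda\le p\le\Lambda^{8d+6}$.

For (a), let $f$ be admissible with $\cut_H(f)\le s$, and let $\btheta\in\Theta_G(s)$ be the lift of $h\mapsto\val(f(h))$. Since $Q/(\Lambda^4-1)\le\Lambda^{-3}$, all values lie in $[0,\Lambda^{-3}]$, and
\[|\val(f(h))-\val(o_h)|\le\Lambda^{-4|o_h|-3}.\]
Each box therefore contributes at most $\Lambda^{-2}$ to $\|\btheta-\u\|_2^2$, and the wires contribute at most $3\Lambda^{-4}$ in total. The sum is at most $2/\Lambda$.

For (b), let $I_w$ be the closed interval with center $\val(w)$ and radius $\Lambda^{-4|w|}/3$. Appending a letter to $w$ gives a subinterval of $I_w$, because $Q+1/3\le\Lambda^4/3$. Words that differ only in their last letter have disjoint intervals. Hence the words whose intervals contain a given real number are totally ordered by the prefix relation.

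Suppose $\btheta\in\Theta_G(\kappa s)$ and $\|\btheta-\u\|_2^2\le\Lambda^4/18$. Lemma \ref{lem:box} applies, since $\kappa s<2\Lambda\le m_h/2$. If $\vartheta_h\notin I_{o_h}$, then $B_h$ alone contributes more than
\[\frac{m_h^2}2\cdot\frac{\Lambda^{-8|o_h|}}9=\frac{\Lambda^4}{18}.\]
So $\vartheta_h\in I_{o_h}$ for all $h$. Let $f(h)$ be the longest word whose interval contains $\vartheta_h$. Then $f$ is admissible, and $\cut_H(f)\le\cut_H(\vartheta)\le\kappa s$. This is impossible on a no-instance.
\end{proof}

It remains to pass from approximation to estimation.

\begin{lemma}\label{lem:stat}
Assume $\hyp$, and let $\kappa\geq1$ be rational. Suppose a polynomial-time reduction from an NP-hard promise problem outputs $(G,s,\u)$, an integer $\Lambda\in[4,p]$ exceeding the input length, and a rational $T\geq1$, such that
\begin{enumerate}[(a)]
\item on yes-instances, some $\btheta\in\Theta_G(s)$ has $\|\btheta-\u\|_2^2\le4/\Lambda$;
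\item on no-instances, every $\btheta\in\Theta_G(\kappa s)$ has $\|\btheta-\u\|_2^2>9T$.
\end{enumerate}
Set $s^*=s$ and $\lambda=\lceil\sqrt n\,\rceil$, and on yes-instances set $\btheta^*=\btheta/\lambda$ for any fixed choice of $\btheta$ in {\rm(a)}. Then for every efficient estimator there are yes-instances with arbitrarily large $p$ on which
\[\P_{\btheta^*}\big[\htheta\in\Theta_G(\kappa s),\ \|\htheta-\btheta^*\|_2^2\le T/n\big]\le3\Lambda^{-1/2}.\]
\end{lemma}

\begin{proof}
Suppose instead that this probability exceeds $3\Lambda^{-1/2}$ on all large yes-instances. Given any instance, simulate $\X$ and $\y=\X\u/\lambda+\e$. The bits read by the estimator can be sampled in polynomial time within total variation distance $\Lambda^{-1/2}$. Run the estimator, and accept if $\htheta\in\Theta_G(\kappa s)$ and $\|\lambda\htheta-\u\|_2^2\le9T$. By (b), a no-instance is never accepted.

On a yes-instance, the Kullback--Leibler divergence between the data laws at $\u/\lambda$ and at $\btheta^*$ is
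\[\frac n{2\lambda^2}\|\u-\btheta\|_2^2\le\frac2\Lambda.\]
By Pinsker's inequality, their total variation distance is at most $\Lambda^{-1/2}$. So the event in the lemma has probability at least $\Lambda^{-1/2}$ in the simulation. On this event $\|\lambda\htheta-\u\|_2\le2\sqrt T+1\le3\sqrt T$, and we accept. Repeating the simulation $\Lambda$ times decides all large instances with bounded error, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By increasing $\kappa$, we may assume it is rational. Apply Lemma \ref{lem:stat} to the reduction of Lemma \ref{lem:gap}, with $T=\Lambda^2$. Set $c=1/(24d+18)$, so that $p^c\le\Lambda^{1/3}$. For large $\Lambda$ we have $9T\le\Lambda^4/18$, $3\Lambda^{-1/2}\le p^{-c}$, and
\begin{equation}\label{eq:compare}
np^c\cR\le\Lambda^{4/3}\log(1+\Lambda^{8d+6})\le\Lambda^2.
\end{equation}
The theorem follows.
\end{proof}

\section{Proofs for the examples}

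\begin{proof}[Proof of Corollary \ref{cor:test}]
Run tree-PGD for sparsity $\lceil2\kappa s^*\rceil$. Under either hypothesis it gives $\|\u-\btheta^*\|_2\le r$ with $r^2=O_\kappa(\cR)$, except with probability $o(1/p)$. The exhaustive test accepts $H_0$ if $\dist(\u,\Theta_G(s^*))\le r$. On the preceding event it is correct when $\varrho>4r^2$. For $\kappa>2$, run the rounding algorithm with $D=0$, and accept if its output is within distance $r\sqrt{8/\beta}$ of $\u$. Under $H_0$ it accepts, by Proposition \ref{prop:round}. Under $H_1$ no such output exists when $\varrho>(1+\sqrt{8/\beta})^2r^2$.

For $\kappa<2$, take the instance of Lemma \ref{lem:gap} and $c=1/(24d+18)$, and simulate data at $\u/\lambda$ as in Lemma \ref{lem:stat}. On a yes-instance, the data law is within $o(1)$ in total variation of a law in $H_0$. On a no-instance, $\u/\lambda\in\Theta_G(2s)$, and its squared distance to $\Theta_G(\kappa s)$ is at least $\Lambda^4/(72n)$. By (\ref{eq:compare}) this exceeds $p^c\cR$, so $H_1$ holds. An efficient test would therefore decide an NP-hard problem with bounded error.
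\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:potts}]
Use Lemma \ref{lem:gap} with some $\kappa'\in(\kappa,2)$, and choose $c$ so that $p^c\le\Lambda$. A solution to (a) has squared distance at most $2$ from $\u$ on yes-instances, and more than $\Lambda^4/18$ on no-instances. The minimum in (b) is at most $(1+2/\Lambda)s$ on yes-instances, and at least $\min\{\kappa's,\Lambda^4/18\}=\kappa's$ on no-instances. The ratio of these bounds exceeds $\kappa$ for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Given an unweighted graph $H$ with three terminals and an integer $s_0$, it is NP-complete to decide whether deleting at most $s_0$ edges can separate the terminals pairwise \citep{djpsy}. Number the vertices $0,\ldots,N$, with terminals $0,1,N$, and the edges $1,\ldots,M$. We may assume $s_0\le M$.

Use the embedding above, with squares of side $2M+1$ for the non-terminals. Represent the terminals by the integer points of the cubes
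\[B_0=(-4-L,-4]\times[0,L)^2,\qquad B_1=[0,L)^2\times(2-L,2],\qquad B_N=[0,L)^2\times[2N,2N+L).\]
If edge $e$ joins $0$ and $h$, its wire is the straight segment from $(-4,2e,2h)$ to $(0,2e,2h)$. Let $V_0$ be the union of the boxes and wires. As before, it induces no other edges.

The number of vertices of $V_0$ outside the cubes does not depend on $L$. Choose an integer $\Lambda\geq9000$ of polynomial size that exceeds this number, the input length, and $2\max\{M,N\}$. Set $L=\Lambda^{\lceil1/a\rceil}$ and $G=\{-2L,\ldots,2L\}^3$, which contains $V_0$. Let $s_1$ be the number of lattice edges leaving $V_0$, and let $s=s_0+s_1$. Since $L^2\le s_1\le18L^2+6\Lambda$, we have $s\asymp p^{2/3}$. Define $\u$ to equal $1/\Lambda$, $2/\Lambda$, $3/\Lambda$ on the three cubes, $1/\Lambda$ on the rest of $V_0$, and $-3L^2$ outside $V_0$.

On a yes-instance, there is a labeling of $H$ by $\{1/\Lambda,2/\Lambda,3/\Lambda\}$ that gives each terminal the value of its cube and cuts at most $s_0$ edges. Its lift, extended by $-3L^2$ outside $V_0$, is a vector $\btheta\in\Theta_G(s)$ with $\|\btheta-\u\|_2^2\le4/\Lambda$ and $\|\btheta\|_\infty\le p$.

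Conversely, suppose $\btheta\in\Theta_G(s)$ and $\|\btheta-\u\|_2^2\le L^3/(8\Lambda^2)$. Then $\|\btheta-\u\|_\infty\le L^2$, so $\btheta$ cuts all $s_1$ edges leaving $V_0$. It therefore cuts at most $s_0$ edges inside $V_0$, and Lemma \ref{lem:box} gives values $\vartheta$ with $\cut_H(\vartheta)\le s_0$. On each cube, $\vartheta_h$ is taken at more than $L^3/2$ vertices, so it differs from the value of $\u$ by less than $1/(2\Lambda)$. The three terminal values are thus distinct, and $H$ is a yes-instance.

Apply Lemma \ref{lem:stat} with $\kappa=1$ and $T=L^3/(72\Lambda^2)$. Since $p\le125L^3$, we have $p^{1-a}\le125L^3/\Lambda^3\le T$. Finally, $p$ is at most a fixed power of $\Lambda$, so $3\Lambda^{-1/2}\le p^{-c}$ for some $c=c(a)>0$.
\end{proof}

\end{document}
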